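# DISTANCE TO SOLVABILITY AND THE ERM FORMULATION FOR STOCHASTIC LINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a stochastic linear variational inequality can be, in a Fortet–Mourier metric, from one that has an almost sure solution, given that its expected residual minimization (ERM) formulation has optimal value at most $\varepsilon$. The data are assumed to be uniformly bounded, with a uniformly positive definite mean matrix, and all their entries may be perturbed. First, we bound this distance by rounding an ERM solution. Next, for feasible sets that are closed convex cones, we prove that the worst-case distance is $O(\varepsilon^{1/2})$ if and only if the cone is polyhedral, and that it is at least of order $\varepsilon^{1/3}$ for every nonpolyhedral semialgebraic cone. We then find its exact order for all symmetric cones, including the dependence on the dimension. Finally, we show that every exponent in $(0,1/2)$ occurs for some cone in $\mathbb R^3$, not necessarily semialgebraic.

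*2020 Mathematics Subject Classification.* 90C15, 90C31, 90C33.

*Key words and phrases.* Stochastic variational inequality, expected residual minimization, distance to solvability, Fortet–Mourier metric, symmetric cone.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\xi=(M,q)$ be a random $n\times(n+1)$ matrix with distribution $P$, and put $F(x,\xi):=Mx+q$. The stochastic linear variational inequality (SLVI) asks for $x^*\in S$ with

$$
(x-x^*)^TF(x^*,\xi)\ge 0\quad\text{for all }x\in S,\quad P\text{-a.s.}\tag{1}
$$

We call $P$ *solvable* if such a point exists. Most distributions are not solvable, and a standard substitute for (1) is the ERM formulation [2, 5, 6, 16]

$$
v(P):=\min_{x\in S}f_P(x),\qquad f_P(x):=\mathbb E_P[f(x,\xi)].\tag{2}
$$

Here $f$ is the regularized gap function [11] with parameter $\alpha>0$,

$$
f(x,\xi):=\max_{y\in S}\Big\{(x-y)^TF(x,\xi)-\frac\alpha2\|x-y\|^2\Big\}.
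$$

Liu, Li and Xu [15, Theorem 3.7] proved a local estimate $|v(P)-v(Q)|\le L\zeta_2(P,Q)$ in the second order Fortet–Mourier metric, under monotonicity and boundedness assumptions. Solvable distributions have value zero, so a distribution near a solvable one has a small ERM value. We study the converse question. *If the ERM value is small, how close is the distribution to a solvable one?* The answer determines when a small expected residual can be explained by a small error in the distribution.

Known error bounds for ERM, such as those in [7], compare a point with the solution set of each scenario separately, and do not produce a common solution. For a single scenario, a perturbation of order $\sqrt{v(P)}$ always suffices. This is a form of the Brøndsted–Rockafellar and Bishop–Phelps–Bollobás theorems [4, 8]. With several scenarios, many approximate normal vectors must be made exact at the same point.

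The closest results of this simultaneous kind that we know concern unit balls of normed spaces. Acosta, Aron, García and Maestre [1] introduced the approximate hyperplane series property and proved it for finite-dimensional and uniformly convex spaces, among others. Kadets and Soloviova [14] obtained a square root Bishop–Phelps–Bollobás modulus for operators into spaces with property $\beta$, which include the finite-dimensional polyhedral spaces. Proposition 3 and the polyhedral upper estimate below are analogues of these results. We know of no earlier version of the theorems in Section 4.

Our main results are as follows. Let $\omega_S(\varepsilon)$ be the largest distance to solvability among distributions with $v(P)\le\varepsilon$ that have bounded data and a uniformly positive definite mean matrix (Assumption 2.1). Suppose that $S\ne\{0\}$ is a cone, so that (1) is a complementarity problem. We prove that $\omega_S(\varepsilon)=O(\varepsilon^{1/2})$ exactly when $S$ is polyhedral. For every other semialgebraic cone we prove $\omega_S(\varepsilon)\ge c\,\varepsilon^{1/3}$. Thus no exponent between $1/3$ and $1/2$ occurs for a semialgebraic cone, although each such exponent occurs for some cone in $\mathbb R^3$. For symmetric cones we determine $\omega_S$ up to constants independent of the cone. The three standard cases are:

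| Feasible set | Order of $\omega_S(\varepsilon)$ for $0<\varepsilon\le1$ |
|---|---|
| orthant $\mathbb R^n_+$ | $\min\{1,\ n^{1/4}\varepsilon^{1/2}\}$ |
| second-order cone in $\mathbb R^n$, $n\ge3$ | $\varepsilon^{1/3}$ |
| positive semidefinite $m\times m$ matrices, $m\ge2$ | $\min\{1,\ m^{1/6}\varepsilon^{1/3}\}$ |

All our lower bounds use $M=I$ and finitely many scenarios.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $B$ for the closed unit ball, $P_S$ for the projection onto $S$, and $d(a,A)$ for the distance from $a$ to $A$. The normal cone to $S$ at $y$ is $N(y)$, and $S^\circ$ is the polar of a cone $S$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

Section 2 defines the distance to solvability and gives a formula for it. Section 3 reduces its estimation to a question about normal cones and proves upper estimates. Section 4 contains the sharp rates for cones, and Section 5 concludes.

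## 2. Preliminaries

We use the data $(M,q)$ themselves as the random parameter, so the sample space is $\Xi=\mathbb R^{n\times(n+1)}$.

**Definition 2.1.** For $p\ge1$, the *Fortet–Mourier metric* $\zeta_p(P,Q)$ is the supremum of $|\mathbb E_P[h]-\mathbb E_Q[h]|$ over all $h:\Xi\to\mathbb R$ satisfying

$$
|h(\xi)-h(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^{p-1}\|\xi-\xi'\|.
$$

The *distance to solvability* $\Delta_p(P)$ is the infimum of $\zeta_p(P,Q)$ over all solvable $Q$ with finite $p$-th moment.

Throughout the paper, $\alpha>0$, $\mu\in(0,1]$ and $R\ge3$ are fixed.

**Assumption 2.1.** $\|\xi\|\le R$ holds $P$-a.s., and $z^T\mathbb E_P[M]z\ge\mu\|z\|^2$ for all $z\in\mathbb R^n$.

**Definition 2.2.** For $0<\varepsilon\le1$, let

$$
\omega_S(\varepsilon):=\sup\{\Delta_1(P):\ P\text{ satisfies Assumption 2.1 and }v(P)\le\varepsilon\}.
$$

The next proposition shows that the choice $p=1$ affects only constants. Its proof uses the rank-one correction of Rigal and Gaches [17].

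**Proposition 1.** *Under Assumption 2.1,*

$$
\Delta_1(P)=\inf_{y\in S}\frac{\mathbb E_P\big[d(-F(y,\xi),N(y))\big]}{\sqrt{1+\|y\|^2}}\le R,\tag{3}
$$

*and $\Delta_1(P)\le\Delta_p(P)\le(2R)^{p-1}\Delta_1(P)$ for all $p\ge1$.*

*Proof.* Put $h_y(\xi):=d(-F(y,\xi),N(y))/\sqrt{1+\|y\|^2}$. This function is 1-Lipschitz, and $h_y(\xi)\le\|\xi\|$. If $y$ solves (1) under $Q$, then $\mathbb E_Q[h_y]=0$, so $\zeta_p(P,Q)\ge\mathbb E_P[h_y]$.

Conversely, given $y\in S$, define

$$
e(\xi):=-F(y,\xi)-P_{N(y)}(-F(y,\xi)),\qquad \xi':=\xi+\frac{e(\xi)\,(y^T,1)}{1+\|y\|^2}.
$$

Then $-F(y,\xi')\in N(y)$, $\|\xi'-\xi\|=h_y(\xi)$ and $\|\xi'\|\le2R$. The distribution $Q$ of $\xi'$ is therefore solvable, and $\zeta_p(P,Q)\le(2R)^{p-1}\mathbb E_P[h_y]$. $\square$

For $x\in S$ and $u\in\mathbb R^n$, let

$$
g(x,u):=\sup_{y\in S}u^T(y-x)\in[0,+\infty].
$$

It vanishes exactly when $u\in N(x)$. If $S$ is a cone, then $N(x)=S^\circ\cap x^\perp$, and $g(x,u)$ equals $-u^Tx$ on $S^\circ$ and $+\infty$ elsewhere. We also put $H(x,\xi):=P_S(x-\alpha^{-1}F(x,\xi))$. The following facts are standard (compare [11, 16]), and we prove them in the form needed.

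**Proposition 2.** (i) *For $x\in S$,*

$$
f(x,\xi)=\min_{u}\Big\{g(x,u)+\frac1{2\alpha}\|F(x,\xi)+u\|^2\Big\}.\tag{4}
$$

*The minimum is attained at $u(x,\xi):=\alpha(x-H(x,\xi))-F(x,\xi)$, and $\|u(x,\xi)\|\le\|F(x,\xi)\|$.*

(ii) *Under Assumption 2.1, problem (2) has a solution. Moreover, if $x\in S$ and $f_P(x)\le1$, then $\|x\|\le r_0$, where $r_0$ depends only on $\alpha,\mu,R$ and $d(0,S)$.*

*Proof.* (i) For any $u$, the expression maximized in the definition of $f$ equals

$$
u^T(y-x)+\Big[(x-y)^T(F+u)-\frac\alpha2\|x-y\|^2\Big].
$$

This gives "$\le$" in (4). For $u=u(x,\xi)$ we have $u\in N(H)$ and $F+u=\alpha(x-H)$, so $y=H$ maximizes both terms. Also $\|u\|=\alpha\,d(x-\alpha^{-1}F,S)\le\|F\|$.

(ii) Let $x_0=P_S(0)$, $z=x-x_0$ and $t=\min\{1,\mu/\alpha\}$. The choice $y=x-tz$ gives

$$
f_P(x)\ge t\Big(\frac\mu2\|z\|^2-R\sqrt{1+\|x_0\|^2}\,\|z\|\Big).
$$

Since $f_P$ is continuous, both claims follow. $\square$

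## 3. Estimates of the distance to solvability

We begin with the qualitative statement.

**Proposition 3.** *For every $S$, $\omega_S(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Let $P_j$ satisfy Assumption 2.1 with $v(P_j)\to0$, and let $x_j$ be corresponding minimizers. Along a subsequence, $x_j\to x$ and $P_j\to P$ weakly. The supports lie in a common compact set, so $\zeta_1(P_j,P)\to0$ and $f_P(x)=0$. Thus $P$ is solvable and $\Delta_1(P_j)\to0$ along the subsequence. As the sequence was arbitrary, the claim follows. $\square$

To obtain rates, define for $x\in S$ and a bounded random vector $u$

$$
\beta(x,u):=\inf_{y\in S}\big\{\|x-y\|+\mathbb E[d(u,N(y))]\big\}.
$$

The point $y$ is not allowed to depend on the realization of $u$. The next two lemmas compare $\Delta_1$ with $\beta$. Put $R_0:=R\sqrt{1+r_0^2}$.

**Lemma 3.1.** *Let $P$ satisfy Assumption 2.1 and $v(P)\le\varepsilon\le1$. Then there are $x\in S\cap r_0B$ and a random vector $u$ with $\|u\|\le R_0$ and $\mathbb E[g(x,u)]\le\varepsilon$ such that*

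$$
\Delta_1(P)\le R\,\beta(x,u)+\sqrt{2\alpha\varepsilon}.
$$

*Proof.* Let $x$ solve (2) and put $u=u(x,\xi)$. Proposition 2 gives the stated bounds on $x$, $u$ and $\mathbb E[g(x,u)]$, as well as $\mathbb E\|F(x,\xi)+u\|^2\le2\alpha\varepsilon$. For $y\in S$,

$$
d(-F(y,\xi),N(y))\le R\|x-y\|+\|F(x,\xi)+u\|+d(u,N(y)).
$$

Take expectations and use (3). $\square$

**Lemma 3.2.** *Let $x\in S\cap B$, and let $u$ be a random vector in $B$ with $\mathbb E[g(x,u)]\le\varepsilon$, where $0<\varepsilon\le1$. Then*

$$
\beta(x,u)\le10\,\omega_S(\varepsilon)+2\sqrt\varepsilon.\tag{5}
$$

*If $S\neq\{0\}$ is a cone, then there is $c>0$, depending only on $\alpha$, such that*

$$
\omega_S(\varepsilon)\ge c\max\{\sqrt\varepsilon,\ \beta(x,u)\}.\tag{6}
$$

*Proof.* Let $P$ be the distribution of $(I,-x-u)$. It satisfies Assumption 2.1, and $v(P)\le f_P(x)\le\varepsilon$ by (4). Fix $y\in S$, and put $s=\|x-y\|$ and $D=\mathbb E[d(x+u-y,N(y))]$. For every $z\in N(y)$,

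$$
(x+u-y-z)^T(x-y)\ge s^2-g(x,u).
$$

Hence $sD\ge s^2-\varepsilon$, so $s\le D+\sqrt\varepsilon$. It follows that

$$
\beta(x,u)\le D+2s\le3D+2\sqrt\varepsilon,\qquad \sqrt{1+\|y\|^2}\le3+D.
$$

Let $b=\beta(x,u)-2\sqrt\varepsilon$. We have $b\le1$, and we may assume $b>0$. The quotient in (3) is then at least $D/(3+D)\ge b/(9+b)\ge b/10$. This proves (5).

Now let $S$ be a cone containing a unit vector $e$, and let $t=\sqrt{\min\{1,\alpha\}\varepsilon}$. Let $P$ give equal weights to $(I,0)$ and $(I,-te)$. Then $f_P(0)\le\varepsilon$ by (4). For $a,y\in S$ we have $d(a-y,N(y))=\|a-y\|$. Thus the quotient in (3) is at least

$$
\frac{\|y\|+\|te-y\|}{2(1+\|y\|)}\ge\frac t4.
$$

So $\omega_S(\varepsilon)\ge t/4$, which together with (5) gives (6). $\square$

No rate in Proposition 3 is valid for all $S$, even for smooth constraints satisfying Slater's condition.

**Example 3.1.** Let $\psi$ be a smooth even convex function that vanishes only at $0$ and satisfies $\psi(t)=o(t^2)$ as $t\to0$. Let

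$$
S=\{x\in\mathbb R^4:\ \psi(x_1)\pm x_2\le x_4,\ \ \pm x_3\le x_4\}.
$$

Take $x=(t,0,0,\psi(t))$, and let $2u$ be uniform on the four vectors $(0,\pm1,0,-1)$ and $(0,0,\pm1,-1)$. They belong to $N(0)$, so $g(x,u)=\psi(t)/2$.

Apart from their first coordinates, the constraint gradients are these four vectors, and none of the four lies in the cone generated by the others. If $y_1\ne0$, some constraint is inactive at $y$, so $\mathbb E[d(u,N(y))]\ge c$. If $y_1=0$, then $\|x-y\|\ge t$. By (5), $\omega_S(\psi(t))\ge t/20$ for small $t>0$, however flat $\psi$ is.

We therefore introduce a geometric condition.

**Definition 3.3.** The set $S$ admits *rounding of order $\rho\ge2$* if for each $r>0$ there are $C>0$ and $\tau_0\in(0,1]$ with the following property. For all $x\in S\cap rB$ and $0<\tau\le\tau_0$, there is $y\in S$ such that $\|x-y\|\le C\tau$ and

$$
d(u,N(y))\le C\tau\quad\text{for all }u\in B\text{ with }g(x,u)\le\tau^\rho .
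$$

By positive homogeneity in $u$, the same point $y$ satisfies

$$
d(u,N(y))\le C\tau\big(\|u\|+\tau^{-\rho}g(x,u)\big)\quad\text{for all }u\in\mathbb R^n.\tag{7}
$$

For polyhedra we round by setting small slacks to zero, as in active set identification [10].

**Lemma 3.4.** *Every nonempty polyhedron admits rounding of order $2$.*

*Proof.* Write $S=\{x:\ s_i(x):=b_i-a_i^Tx\ge0,\ i=1,\dots,m\}$ with $\|a_i\|=1$. If the slacks indexed by a set $J$ have no common zero in $S$, then $\min_{x\in S}\max_{i\in J}s_i(x)$ is positive, because this linear program attains its minimum. Choose $\tau_0\in(0,1]$ below all these finitely many numbers.

Given $x\in S$ and $\tau\le\tau_0$, let $J=\{i:s_i(x)\le\tau\}$. The face on which these slacks vanish is nonempty. By Hoffman's error bound [13], it contains a point $y$ with $\|x-y\|\le C\tau$. If $g(x,u)<\infty$, linear programming duality gives $\lambda\ge0$ with $u=\sum_i\lambda_ia_i$ and $g(x,u)=\sum_i\lambda_is_i(x)$. Hence

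$$
d(u,N(y))\le\sum_{i\notin J}\lambda_i\le g(x,u)/\tau.\tag{8}
$$

This proves the lemma. $\square$

A *symmetric cone* is, up to isometry, the cone of squares of a Euclidean Jordan algebra with product $\circ$, unit $\mathbf 1$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. The model case is the positive semidefinite cone, with $a\circ b=(ab+ba)/2$. We use the following facts from [12, Chapters III and IV].

- The cone is self-dual. In rank $m$, each of its elements has a spectral decomposition $\sum_{i=1}^m\lambda_ic_i$ with $\lambda_i\ge0$ and orthonormal idempotents $c_i$ summing to $\mathbf 1$.
- For an idempotent $s$, the map $z\mapsto s\circ z$ is self-adjoint with eigenvalues in $\{0,\frac12,1\}$, and $\langle s\circ z,z\rangle=\langle s,z^2\rangle$. The orthogonal projection onto its kernel maps $S$ into $S$.
- If $s=\sum_{\lambda_i>0}c_i$ is the *support* of $y=\sum\lambda_ic_i\in S$, then $N(y)=\{-z:\ z\in S,\ s\circ z=0\}$.

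**Lemma 3.5.** *Let $S$ be a symmetric cone of rank $m$, let $x\in S$ and $\tau>0$, and let $y$ be obtained from $x$ by replacing each eigenvalue not exceeding $\tau$ by zero. Then $\|x-y\|\le\sqrt m\,\tau$ and*

$$
d(u,N(y))^2\le2\|u\|\,g(x,u)/\tau\quad\text{for all }u\in S^\circ.\tag{9}
$$

*In particular, $S$ admits rounding of order $3$.*

*Proof.* The first bound is clear. Let $s$ be the support of $y$, let $z=-u\in S$, and let $z_0$ be the projection of $z$ onto the kernel of multiplication by $s$. Then $-z_0\in N(y)$. Since $\|z\|z-z^2$ and $x-\tau s$ belong to $S$,

$$
\|z-z_0\|^2\le2\langle s\circ z,z\rangle=2\langle s,z^2\rangle\le2\|z\|\langle s,z\rangle\le2\|z\|\langle x,z\rangle/\tau.\qquad\square
$$

Rounding also passes to nonlinear constraints. Following [3, Section 3.4.4], we call $S$ *reducible* at $\bar x\in S$ to a closed convex set $K$ if $S$ coincides near $\bar x$ with $\{x:G(x)\in K\}$, where $G$ is $C^2$ and its Jacobian $G'(\bar x)$ is surjective.

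**Lemma 3.6.** *If $S$ is reducible at each of its points to a set admitting rounding of order $\rho$, then $S$ admits rounding of order $\rho$.*

*Proof.* By compactness of $S\cap rB$, it suffices to treat $x$ near a fixed $\bar x$ and small $\tau$. For $z\in S$ near $\bar x$, the matrices $G'(z)$ are uniformly surjective and $N(z)=G'(z)^TN_K(G(z))$, where $N_K$ is the normal cone to $K$ [19, Exercise 6.7]. Let $Y\in K$ be a rounding of $G(x)$. By the inverse function theorem there is $y\in S$ with $G(y)=Y$ and $\|x-y\|\le C\tau$.

Let $u\in B$ and $g(x,u)\le\tau^\rho$. Put $h=P_S(x+u)$ and $u'=x+u-h\in N(h)\cap B$. Then

$$
\|h-x\|^2+u'^T(h-x)=u^T(h-x)\le\tau^\rho,
$$

and both terms on the left are nonnegative. Hence $\|u-u'\|=\|h-x\|\le\tau$. Write $u'=G'(h)^T\lambda$ with $\lambda\in N_K(G(h))$ and $\|\lambda\|\le C$. Taylor's formula gives

$$
\sup_{Z\in K}\lambda^T(Z-G(x))=\lambda^T(G(h)-G(x))\le u'^T(h-x)+C\|h-x\|^2\le C\tau^\rho.
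$$

By (7) for $K$, some $\lambda'\in N_K(Y)$ satisfies $\|\lambda-\lambda'\|\le C\tau$. Since $\|y-h\|\le C\tau$, the vector $G'(y)^T\lambda'\in N(y)$ is within $C\tau$ of $u$. $\square$

**Theorem 3.7.** *If the closed convex set $S$ admits rounding of order $\rho$, then $\omega_S(\varepsilon)\le C\varepsilon^{1/\rho}$ for $0<\varepsilon\le1$. In particular:*

(i) *$\omega_S(\varepsilon)\le C\varepsilon^{1/2}$ if $S$ is a polyhedron, or is given by finitely many convex $C^2$ inequalities whose active gradients are linearly independent at every feasible point.*

(ii) *$\omega_S(\varepsilon)\le C\varepsilon^{1/3}$ if $S$ is reducible at each of its points to a symmetric cone.*

*Proof.* For $\varepsilon\le\tau_0^\rho$, take $x,u$ from Lemma 3.1 and apply (7) with $\tau=\varepsilon^{1/\rho}$. This gives $\beta(x,u)\le C\tau$, and the bound follows since $\sqrt\varepsilon\le\tau$. For larger $\varepsilon$, use $\omega_S\le R$. Statements (i) and (ii) follow from Lemmas 3.4–3.6. In the second case of (i), the active constraints reduce $S$ to an orthant. $\square$

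Part (ii) covers convex sets defined by $C^2$ second-order cone and semidefinite constraints that are nondegenerate at every feasible point; see [3].

## 4. Sharp rates for cones

In this section $S\ne\{0\}$ is a closed convex cone. Let $L=S\cap(-S)$ and $S_0=S\cap L^\perp$, and let $\mathcal E$ be the set of unit vectors generating exposed rays of $S_0$. Each $e\in\mathcal E$ has an *exposing vector* $u_e\in S^\circ\cap B$, meaning that $S_0\cap u_e^\perp=\mathbb R_+e$. In particular, distinct elements of $\mathcal E$ have distinct normal cones.

A nonzero closed convex cone without lines is the closed convex hull of its exposed rays [18, Corollary 18.7.1]. Hence $S$ is polyhedral whenever $\mathcal E$ is finite.

### 4.1. Square root rate

By (6), $\omega_S(\varepsilon)$ is always at least of order $\sqrt\varepsilon$. We first determine when this order is attained.

**Theorem 4.1.** *For a closed convex cone $S\ne\{0\}$, we have $\omega_S(\varepsilon)\asymp\varepsilon^{1/2}$ if and only if $S$ is polyhedral.*

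*Proof.* Sufficiency follows from (6) and Theorem 3.7. Conversely, suppose that $\omega_S(\varepsilon)\le C\sqrt\varepsilon$. By (5), there is $\kappa>0$ such that $\beta(x,u)\le\kappa\sqrt\varepsilon$ for all $x,u,\varepsilon$ as in Lemma 3.2. We claim that

$$
d(w,N(e))\le-8\kappa^2\,e^Tw\quad\text{for all }e\in\mathcal E,\ w\in S^\circ.\tag{10}
$$

We may assume that $\|w\|\le1$ and $\gamma:=-e^Tw>0$. For small $\pi>0$, let $u$ equal $w$ with probability $\pi$ and $u_e$ otherwise. Put $\lambda=16\kappa^2\pi\gamma$ and $x=\lambda e$. Then $\mathbb E[g(x,u)]=\lambda\pi\gamma$, so $\beta(x,u)\le\lambda/4$. Since $N(\lambda z)=N(z)$, there is $z_\pi\in S$ with

$$
\lambda\|e-z_\pi\|+(1-\pi)\,d(u_e,N(z_\pi))+\pi\,d(w,N(z_\pi))\le\frac\lambda2=8\kappa^2\pi\gamma.
$$

Projecting $z_\pi$ onto $L^\perp$ preserves this inequality, so we may take $z_\pi\in S_0$. Then

$$
\|e-z_\pi\|\le\tfrac12,\qquad d(w,N(z_\pi))\le8\kappa^2\gamma,\qquad d(u_e,N(z_\pi))\to0\ \text{ as }\pi\to0.
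$$

Let $z$ be a cluster point of $z_\pi$ as $\pi\to0$. The graph of $N$ is closed, so $u_e\in N(z)$ and $d(w,N(z))\le8\kappa^2\gamma$. Since $z\in S_0\setminus\{0\}$ and $u_e^Tz=0$, the vector $z$ is a positive multiple of $e$. This proves (10).

Now take distinct $e,e'\in\mathcal E$. Let $w=u_{e'}$, which does not lie in $N(e)$, and let $\bar w$ be its projection onto $N(e)$. We have $e^T\bar w=0$ and $e'^T(\bar w-w)=e'^T\bar w\le0$. By (10),

$$
0<\|\bar w-w\|\le8\kappa^2e^T(\bar w-w)\le8\kappa^2(e-e')^T(\bar w-w).
$$

Therefore $\|e-e'\|\ge1/(8\kappa^2)$. A uniformly separated subset of the unit sphere is finite, so $S$ is polyhedral. $\square$

### 4.2. Cube root rate

For semialgebraic cones, the failure of polyhedrality lowers the exponent by a fixed amount. The argument applies to sets definable in any o-minimal structure on the real field, of which semialgebraic sets are the basic example. We use two facts from [9]: a definable family of nonempty sets has a definable selection, and a definable map on an interval is $C^2$ outside a finite set.

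**Theorem 4.2.** *Let $S$ be a nonpolyhedral closed convex cone that is semialgebraic or, more generally, definable in an o-minimal structure on the real field. Then there is $c>0$ such that $\omega_S(\varepsilon)\ge c\,\varepsilon^{1/3}$ for $0<\varepsilon\le1$.*

*Proof.* Since $\mathcal E$ is infinite, $S$ has infinitely many distinct normal cones. Let $k\ge1$ be the largest integer such that infinitely many of them have dimension $k$.

We have $N(x)=S^\circ\cap\operatorname{span}N(x)$, so each normal cone is determined by the orthogonal projector onto its span. The projectors of the $k$-dimensional normal cones thus form an infinite definable set of matrices. Some matrix entry takes all values in an interval on this set. Selecting one projector for each value gives a definable curve $t\mapsto\Pi_t$, one of whose entries has derivative $1$. Select also, definably, a basis $u_1(t),\dots,u_k(t)\in S^\circ\cap B$ of the range of $\Pi_t$. After shrinking and translating the interval, all these maps are $C^2$ near $0$, and

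$$
\|\Pi_t-\Pi_0\|\ge|t|.\tag{11}
$$

Choose $x_0\in S\cap B$ whose normal cone has projector $\Pi_0$. Each function $-x_0^Tu_i(t)$ is nonnegative, $C^2$, and zero at $t=0$. It is therefore $O(t^2)$. For small $t>0$, let $u^t$ be uniform on the list

$$
u_1(0),\dots,u_k(0),\ u_1(t),\dots,u_k(t).
$$

Then $\mathbb E[g(tx_0,u^t)]\le Ct^3$. By (6) and the monotonicity of $\omega_S$, it suffices to prove that $\beta(tx_0,u^t)\ge ct$ for all small $t>0$.

Suppose not. Then there are $t_j\downarrow0$ and points $t_jz_j\in S$ such that $z_j\to x_0$ and

$$
d(u_i(0),N(z_j))=o(t_j),\qquad d(u_i(t_j),N(z_j))=o(t_j),\qquad i=1,\dots,k.\tag{12}
$$

If $\dim N(z_j)>k$ for infinitely many $j$, then by the choice of $k$ the cone $N(z_j)$ is constant along a subsequence of these indices. This cone is orthogonal to the limit $x_0$, so it lies in $N(x_0)$. That is impossible, because $\dim N(x_0)=k$. Hence $\dim N(z_j)\le k$ for large $j$.

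Let $U(t)$ be the matrix with columns $u_i(t)$. By (12), there are matrices

$$
U_j'=U(0)+o(t_j),\qquad U_j''=U(t_j)+o(t_j)
$$

with all columns in $N(z_j)$. For large $j$ both have rank $k$, so they have the same range. The projector $U(U^TU)^{-1}U^T$ is a Lipschitz function of $U$ near $U(0)$. It follows that $\Pi_{t_j}-\Pi_0=o(t_j)$, contradicting (11). $\square$

The exponent $1/3$ is attained by the nonpolyhedral symmetric cones, for which we can also identify the dependence on the rank. Every symmetric cone has the form $\mathbb R^{m_1}_+\times K$, where $K$ is a symmetric cone of rank $m_2$ with no one-dimensional factor. Either factor may be absent.

**Theorem 4.3.** *For every symmetric cone $S=\mathbb R^{m_1}_+\times K\neq\{0\}$ as above and all $0<\varepsilon\le1$,*

$$
\omega_S(\varepsilon)\asymp\min\big\{1,\ m_1^{1/4}\varepsilon^{1/2}+m_2^{1/6}\varepsilon^{1/3}\big\},
$$

*with constants depending only on $\alpha$, $\mu$ and $R$.*

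*Proof.* Terms and steps that concern an absent factor are omitted.

*Upper bound.* Take $x,u$ from Lemma 3.1. Replace by zero the coordinates of $x$ in $\mathbb R^{m_1}_+$ that do not exceed $\tau_1$, and the eigenvalues of its component in $K$ that do not exceed $\tau_2$. Estimate (8) holds on the orthant for every threshold. Together with (9) and Jensen's inequality, it gives

$$
\beta(x,u)\le\sqrt{m_1}\,\tau_1+\frac\varepsilon{\tau_1}+\sqrt{m_2}\,\tau_2+\sqrt{\frac{2R_0\varepsilon}{\tau_2}}.
$$

Choose $\tau_1=m_1^{-1/4}\varepsilon^{1/2}$ and $\tau_2=(\varepsilon/m_2)^{1/3}$. The bound follows from Lemma 3.1 and $\omega_S\le R$.

*Lower bound from the orthant.* Let $t=\min\{1,m_1^{1/4}\varepsilon^{1/2}\}$, and let $e_1,\dots,e_{m_1}$ be the coordinate vectors. Take $x=t\,m_1^{-1/2}\sum_ie_i$, and let $u$ be uniform on the vectors $-te_i$. Then $g(x,u)\le\varepsilon$. If at least half of the first $m_1$ coordinates of $y\in S$ vanish, then $\|x-y\|\ge t/\sqrt2$. Otherwise $\mathbb E[d(u,N(y))]\ge t/2$. Thus $\beta(x,u)\ge t/2$.

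*Lower bound from $K$.* Every simple factor of $K$ has rank at least two. Hence a Jordan frame contains $k\ge m_2/3$ disjoint pairs $(c_i,c_i')$, each lying in one simple factor. By [12, Sections IV.1–IV.2], there are elements $w_i$, orthogonal to the frame, with

$$
c_i\circ w_i=c_i'\circ w_i=\tfrac12w_i,\qquad w_i^2=c_i+c_i'.
$$

Put $t=\min\{\frac12,k^{1/6}\varepsilon^{1/3}\}$ and

$$
x=\frac t{\sqrt k}\sum_{i=1}^kc_i,\qquad z_i^\pm=t^2c_i+(1-t^2)c_i'\pm t\sqrt{1-t^2}\,w_i.
$$

Direct multiplication shows that each $z_i^\pm$ is an idempotent of norm one. Let $u$ be uniform on the $2k$ vectors $-z_i^\pm$. Then $g(x,u)=t^3/\sqrt k\le\varepsilon$.

Fix $y\in S$ with support $s$. Put $\sigma_i=\langle s,c_i\rangle\in[0,1]$, and let $\bar\sigma$ be the average of the $\sigma_i$. The seminorm $|z|_s:=\langle s,z^2\rangle^{1/2}$ is bounded by $\|z\|$ and vanishes on $N(y)$. Therefore

$$
d(-z_i^+,N(y))+d(-z_i^-,N(y))\ge|z_i^+-z_i^-|_s=2t\sqrt{1-t^2}\,\langle s,c_i+c_i'\rangle^{1/2}\ge t\sigma_i.
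$$

Thus $\mathbb E[d(u,N(y))]\ge t\bar\sigma/2$. The corresponding seminorm for the idempotent $\mathbf 1-s$ vanishes at $y$, so

$$
\|x-y\|\ge|x|_{\mathbf 1-s}=t\sqrt{1-\bar\sigma}\ge t(1-\bar\sigma).
$$

Adding the two estimates gives $\beta(x,u)\ge t/2$. Applying (6) to both constructions completes the proof. $\square$

For the second-order cone $k=1$, so two equally likely scenarios already force the exponent $1/3$.

### 4.3. Other rates

We finally show that definability cannot be dropped from Theorem 4.2, and that definable cones omit no exponent below $1/3$.

**Lemma 4.4.** *Let $S$ be a pointed closed convex cone with nonempty interior, and let $\nu>1$. Suppose that there is $C>0$ such that every boundary point of $S$ is a nonnegative combination of two unit vectors $e_1,e_2\in S$, possibly equal, for which*

$$
d(u,N(z))^\nu\le C\,g(z,u)\quad\text{for all }u\in S^\circ\cap B,\ z\in\{e_1,e_2,e_1+e_2\}.\tag{13}
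$$

*Then $S$ admits rounding of order $\nu+1$.*

*Proof.* Fix a unit vector $e_0$ in the interior of $S$. Given $x\in S$, subtract a multiple of $e_0$ to reach the boundary, and write $x=\lambda_0e_0+\lambda_1e_1+\lambda_2e_2$ with $\lambda_i\ge0$. For $\tau\le1$, put

$$
J=\{i:\lambda_i>\tau\},\qquad y=\sum_{i\in J}\lambda_ie_i,\qquad z=\sum_{i\in J}e_i.
$$

Then $\|x-y\|\le3\tau$ and $N(y)=N(z)$. If $u\in B$ and $g(x,u)\le\tau^{\nu+1}$, then $u\in S^\circ$ and $g(z,u)\le\tau^\nu$. If $J$ is empty, then $u\in N(y)$. If $0\in J$, then $\|u\|\le Cg(e_0,u)\le C\tau$. In the remaining cases (13) gives $d(u,N(y))\le C\tau$. $\square$

**Theorem 4.5.** *For every $\theta\in(0,1/2)$ there is a closed convex cone $S\subseteq\mathbb R^3$ with $\omega_S(\varepsilon)\asymp\varepsilon^\theta$. If $\theta\le1/3$, one may take*

$$
S=\big\{x:\ \|(x_2,x_3)\|_{\nu'}\le x_1\big\},\qquad \nu'=\frac{1-\theta}{1-2\theta},\tag{14}
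$$

*which is definable in the real exponential field, and is semialgebraic when $\theta$ is rational.*

*Proof.* Put $\nu=1/\theta-1>1$, so that $\nu'$ is its conjugate exponent. We treat two cones. The first is (14), for $\nu\ge2$. The second, for any $\nu>1$, is

$$
S=\{x:\ a_s^Tx\le0\ \text{ for all }s\in T\},\qquad a_s=(-1,s,|s|^\nu),\qquad T=\{0\}\cup\{\pm2^{-j}:j\ge0\}.\tag{15}
$$

In both cases $D=\{u\in S^\circ:u_1=-1\}$ is a compact base of $S^\circ$. By Lemma 4.4 and Theorem 3.7, the upper bound follows from (13). By scaling and convexity, it is enough to check the inequality in (13) at the extreme points of $D$.

*Upper bound for (14).* A boundary ray is generated by $(1,a)$ with $\|a\|_{\nu'}=1$. Let $e_1=e_2$ be its unit vector. Choose $a^*$ with $\|a^*\|_\nu=a^Ta^*=1$, so that $(-1,a^*)\in N(e_1)$. For $u=(-1,b)\in D$, put $\eta=1-a^Tb\in[0,2]$. Then $g(e_1,u)\ge\eta/\sqrt2$, and Clarkson's inequality gives

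$$
\Big\|\frac{b-a^*}2\Big\|_\nu^\nu\le1-\Big\|\frac{b+a^*}2\Big\|_\nu^\nu\le1-\Big(1-\frac\eta2\Big)^\nu\le\frac{\nu\eta}2.
$$

This proves (13).

*Upper bound for (15).* The extreme points of $D$ are the $a_s$. For $\sigma\in T\setminus\{0\}$, let $\ell_\sigma$ be the affine function that agrees with $|s|^\nu$ at $\sigma/2$ and $\sigma$. Consider the vectors $e\in S$ for which $s\mapsto g(e,a_s)$ is one of

$$
|s|^\nu,\qquad 1-|s|^\nu,\qquad |s|^\nu-\ell_\sigma(s).\tag{16}
$$

They correspond to the unique supporting line of $D$ at $a_0$ and to the edges of $D$, and their norms lie in $[1,C]$. A boundary point of $S$ is orthogonal to some $a_{s^*}$, and it is a nonnegative combination of the one or two such vectors that are orthogonal to $a_{s^*}$.

For each of these one or two vectors and every $s\in T$, we claim that

$$
g(e,a_s)=0\quad\text{or}\quad g(e,a_s)\ge c\,|s-s^*|^\nu.\tag{17}
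$$

This is immediate for the first two functions in (16). The third equals $|\sigma|^\nu\varphi(s/\sigma)$, where $\varphi(r)=|r|^\nu-\ell_1(r)$. The ratio $s/\sigma$ either belongs to $\{\frac12,1\}$, where $\varphi$ vanishes, or lies outside $(\frac14,2)$, where $\varphi(r)\ge c(1+|r|)^\nu$. Since $|s^*|\le|\sigma|$, (17) follows.

Normalize these vectors to obtain $e_1,e_2$. For $z\in\{e_1,e_2,e_1+e_2\}$ we have $a_{s^*}\in N(z)$. By (17), either $a_s\in N(z)$, or

$$
d(a_s,N(z))^\nu\le\|a_s-a_{s^*}\|^\nu\le C|s-s^*|^\nu\le Cg(z,a_s).
$$

This proves (13).

*Lower bounds.* Let $t=2^{-j}$ with $j\ge1$. For (14), take $e=(1,0,1)$ and $u^\pm=(-1,\pm t,(1-t^\nu)^{1/\nu})$. For (15), take $e=(0,0,-1)$ and $u^\pm=a_{\pm t}$. Let $x=te/2$, and let $u$ be uniform on $\{u^+/2,u^-/2\}$. Then $x,u\in B$ and $g(x,u)\le t^{\nu+1}$.

If $y=0$, then $\|x-y\|\ge t/2$. If $y\in S\setminus\{0\}$, then $N(y)$ is $\{0\}$ or the cone over a proper face of $D$. With one exception, it lies in one of the half-spaces $\{\pm u_2\ge0\}$, and then $\mathbb E[d(u,N(y))]\ge t/4$. The exception is the cone over the edge $[a_{-1},a_1]$ in (15). It lies in the plane $u_1+u_3=0$, whose distance from both values of $u$ is $(1-t^\nu)/(2\sqrt2)\ge t/4$.

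Thus $\beta(x,u)\ge t/4$, and (6) gives $\omega_S(t^{\nu+1})\ge ct$. By monotonicity, $\omega_S(\varepsilon)\ge c\,\varepsilon^\theta$ for all $\varepsilon\in(0,1]$. $\square$

## 5. Conclusions

For bounded data with a uniformly positive definite mean matrix, a small ERM value implies that the SLVI is close to one with an almost sure solution, at a rate governed by the feasible set. Among nonzero closed convex cones, the square root rate of a single scenario persists only in the polyhedral case. Every other semialgebraic cone has at best the cube root rate, and the nonpolyhedral symmetric cones attain it. Our results allow all entries of the data to be perturbed. We have not treated perturbations confined to a prescribed affine family, or unbounded data.
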